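# Which Artifacts Does Optimal Transport Expose? Per-Sample Costs, Riesz Transforms and Removable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport-based evaluation metrics assign a cost to each generated sample and report the expensive samples as artifacts. We determine which rare artifacts this procedure separates from clean data. First, if the reference satisfies a Poincaré inequality, arbitrary contamination at rate $\varepsilon$ displaces a typical clean sample by only $O(\varepsilon)$. The bound is dimension-free and has a finite-sample form, which gives AUROC tending to one for artifacts of codimension greater than one. Second, at every point where the contamination has finite $(d-1)$-dimensional density, the displacement is proportional to its truncated Riesz transform, up to $O(\varepsilon)$. Third, we characterise the artifacts whose cost is not bounded by the clean scale as $\varepsilon\to0$. They form exactly the part of the contamination carried by sets that are removable for Lipschitz harmonic functions. In the plane these are the sets of zero analytic capacity. No smooth bi-Lipschitz change of the ground metric alters this part.

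## 1 Introduction

Evaluating a generative model increasingly means finding its few bad outputs. Jeong's Optimal Transport Audio Distance (OTAD) [1] does this by transporting reference embeddings to generated ones and ranking the generated samples by their individual costs. The support given there for this diagnostic is empirical, since the contamination theorem of [1] concerns the total cost.

It is not clear that the ranking should work. A transport plan must use every reference sample, so artifacts take partners from clean samples, which then take partners from others. The cost of an artifact likewise depends on where all the other artifacts lie. An estimate of the total cost does not say which samples pay it.

We give three results.

1. A dimension-free bound on the costs of clean samples, with a finite-sample AUROC guarantee (Theorem 1, Corollary 1).
2. A pointwise formula for the displacement of an artifact (Theorem 2).
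3. A geometric characterisation of the exposed artifacts, for an arbitrary contaminating law (Theorem 3, Corollary 2).

## 2 Related work

Robust transport usually modifies the problem by trimming or discarding mass [2, 3, 4]. We analyse the unmodified plan. Transport scores for a single test point are studied in [5] under separation assumptions. Breakdown points of transport maps [6] determine when the displacement stays bounded, and influence functions [7] describe the first-order effect of one contaminating atom on other points. We know of no earlier characterisation of the artifacts that per-sample costs expose.

The closest analytic work linearises the Monge–Ampère equation to the Poisson equation [8], above all that of Goldman, Huesmann and Otto [9]. They compare the displacement with the Poisson field when a measure is close to Lebesgue measure, in Wasserstein distance, at all large scales around a point. Theorem 2 is an estimate of this type. It allows a variable density, assumes only a mass bound at one point, and has a different proof, based on positivity.

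We also borrow truncation from elliptic equations with measure data [10], the oscillation penalty in the dual of partial transport [3], inf-convolutions [11], and $L^\infty$ bounds from monotonicity [12]. The passage from Riesz transforms to geometry uses deep known theorems [13–19], stated in Appendix A.4.

## 3 Per-sample cost as a diagnostic

### 3.1 Setting

All probability measures live on $\mathbb R^d$ and have finite second moments. The reference $\mu$ satisfies the Poincaré inequality
$$\operatorname{Var}_\mu g\le\lambda\int|\nabla g|^2\,d\mu\quad\text{for all bounded Lipschitz }g,\tag{1}$$
where $|\nabla g|(z)=\limsup_{z'\to z}|g(z')-g(z)|/|z'-z|$. For a Gaussian, $\lambda$ is the largest eigenvalue of the covariance.

For $\varepsilon\in(0,1)$, let $W_{2,\varepsilon}^2(P,\mu)$ be the minimum of $\int|x-z|^2d\gamma$ over positive measures $\gamma$ of mass $1-\varepsilon$ whose marginals are at most $P$ and $\mu$.

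### 3.2 The cost of clean samples

**Theorem 1** (Contamination barely moves clean samples; proof in Appendix A.1). *Suppose $W_{2,\varepsilon}^2(P,\mu)+W_{2,\varepsilon}^2(P',\mu)\le\eta^2$. Let $\pi$ be a coupling of $P$ and $P'$ with cost at most $W_2^2(P,P')+\tau$. For every $\alpha\in[4\varepsilon,1)$ there is a set $G$ with $\pi(G)\ge1-\alpha$ and*
$$\int_G|x-y|^2d\pi\le18\eta^2+2\tau+1536\,\frac{\lambda\varepsilon^2}{\alpha}.\tag{2}$$
*Consequently, for every $t>0$,*
$$\pi\{|x-y|>t\}\le4\varepsilon+\frac{80\,\varepsilon\sqrt\lambda}{t}+\frac{18\eta^2+2\tau}{t^2}.\tag{3}$$

Neither the dimension nor the location of the contamination appears in these bounds.

Now take a reference sample and a test sample, each consisting of $n$ i.i.d. points from $\mu$. The two samples may depend on each other. An adversary replaces $\varepsilon n\le n/2$ test points by artifacts in a fixed set $E$. Score each test point by its cost in an optimal matching, and let AUROC be the fraction of artifact–clean pairs in which the artifact scores higher. Write $E^t$ for the closed $t$-neighbourhood of $E$, $P_n$ for the empirical reference measure, and $w_n^2=\mathbb E\,W_2^2(P_n,\mu)$.

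**Corollary 1** (Finite-sample AUROC; proof in Appendix A.1). *With an absolute constant $C$, for every $t>0$,*
$$\mathbb E[1-\mathrm{AUROC}]\le C\left(\frac{\mu(E^t)}{\varepsilon}+\varepsilon+\frac{\varepsilon\sqrt\lambda}{t}+\frac{w_n^2}{t^2}\right).\tag{4}$$
*If $\mu(E^t)=O(t^q)$ for some $q>1$, then $\mathbb E\,\mathrm{AUROC}\to1$ whenever $\varepsilon\to0$ and $w_n=o(\varepsilon^{1/q})$. Both statements hold for the Sinkhorn plan with regularisation $\varepsilon_{\rm reg}$, if each point is scored by the median cost of its partners and $w_n^2$ is replaced by $w_n^2+\varepsilon_{\rm reg}\log n$.*

Section 5 shows that the conclusion can fail at $q=1$.

### 3.3 The cost of an artifact

From here on we work with populations, under the following assumption.

**(A)** The dimension is $d\ge2$. The reference $\mu$ satisfies (1) and is concentrated on an open set $\Omega$, where it has a positive $C^2$ density $f$. The contamination $Q\neq\mu$ is a probability measure with $Q(\Omega)=1$.

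Let $\pi$ be the optimal plan between $x\sim\mu$ and $y\sim\nu=(1-\varepsilon)\mu+\varepsilon Q$. There is a lower semicontinuous convex $u$ with $x\in\partial u(y)$ on the support of $\pi$ [21]. It is finite on $\Omega$ because $\nu\ge(1-\varepsilon)\mu$. Fix a Borel version $\pi_y$ of the law of $x$ given $y$ that is concentrated on $\partial u(y)$ for every $y\in\Omega$. The per-sample cost is
$$c_\varepsilon(y)=\int|x-y|^2\,\pi_y(dx).$$

Let $k(z)=z/(|S^{d-1}|\,|z|^d)$, so that $\operatorname{div}k=\delta_0$. The truncated Riesz transform and the upper density of $Q$ are
$$\mathcal R_rQ(y)=\int_{|y-z|>r}k(y-z)\,Q(dz),\qquad\Theta Q(y)=\limsup_{r\to0}\frac{Q(B(y,r))}{r^{d-1}}.$$

**Theorem 2** (Pointwise displacement; proof in Appendix A.3). *Assume (A), and let $y\in\Omega$ satisfy $\Theta Q(y)<\infty$. As $\varepsilon\to0$,*
$$\sup_{x\in\partial u(y)}\left|x-y-\frac{\varepsilon}{f(y)}\,\mathcal R_\varepsilon Q(y)\right|=O(\varepsilon).\tag{5}$$

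The contamination rate serves as both the amplitude and the truncation radius.

### 3.4 Masked and exposed artifacts

Call $y\in\Omega$ **masked** if a fixed fraction of the clean samples always has comparable or larger cost. Precisely, there are $\Lambda<\infty$ and $\alpha>0$ such that
$$\mu\{z:\Lambda\,c_\varepsilon(z)\ge c_\varepsilon(y)\}\ge\alpha\quad\text{for all small }\varepsilon.$$
Otherwise call $y$ **exposed**.

A compact set $E$ is **removable** if, for every open $U\supset E$, every Lipschitz function on $U$ that is harmonic on $U\setminus E$ is harmonic on $U$.

**Theorem 3** (Characterisation of the exposed artifacts; proof in Appendix A.4). *Assume (A).*

*(i) A point $y\in\Omega$ is masked if and only if $c_\varepsilon(y)=O(\varepsilon^2)$. If it is exposed, then $\mu\{z:c_\varepsilon(z)<c_\varepsilon(y)\}\to1$ along some sequence $\varepsilon\to0$.*

*(ii) Up to a $Q$-null set, the set of masked points is*
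$$M_Q=\Big\{y:\ \Theta Q(y)<\infty\ \text{ and }\ \sup_{r>0}|\mathcal R_rQ(y)|<\infty\Big\}.$$

*(iii) The masked part of $Q$ gives zero mass to every removable set. The exposed part is carried by a countable union of removable sets. These two properties determine the decomposition.*

Write $\mathcal H^{d-1}$ for Hausdorff measure.

**Corollary 2** (proof in Appendix A.4). *Assume (A).*

*(a) A compact $E\subset\Omega$ is removable if and only if every contamination on $E$ is exposed almost everywhere. For $d=2$, this holds if and only if $E$ has zero analytic capacity.*

*(b) If $Q$ is carried by an $\mathcal H^{d-1}$-null set, almost every artifact is exposed. If $Q$ vanishes on all sets of Hausdorff dimension at most $d-1$, almost every artifact is masked. If $Q\ll\mathcal H^{d-1}|_E$ for a Borel set with $\mathcal H^{d-1}(E)<\infty$, the masked part is the restriction of $Q$ to the rectifiable part of $E$.*

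*(c) The masked part of $Q$ does not depend on $\mu$. It is unchanged if the cost becomes $|g(x)-g(y)|^2$ for a bi-Lipschitz $C^3$ diffeomorphism $g$ of $\mathbb R^d$.*

## 4 Method

**Clipping the dual potentials.** For Theorem 1 we clip the Kantorovich potentials to a range $[a,b]$ between two quantiles. The contamination can then contribute only $O(\varepsilon(b-a))$ to the dual objective, wherever it lies. The Poincaré inequality bounds $b-a$ in terms of that same objective, which closes the estimate.

**Positivity of the divergence.** For Theorem 2, let $v(y)=\nabla u(y)-y$ be the displacement. The inequality $\nu\ge(1-\varepsilon)\mu$ bounds $\det D^2u$ from below, so $\operatorname{div}v$ is a positive measure up to a small error. A single test function therefore controls its total variation on a ball. This gives a self-improving estimate, which identifies $\operatorname{div}v$ with $\varepsilon Q/f$ at all scales above $\varepsilon$, with summable errors.

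## 5 Examples

**Point contamination.** Let $\mu=\mathcal N(0,\Sigma)$ have top eigenvalue $\sigma_{\max}^2$, and let $Q=\delta_o$, as in [1]. By (3), for $\varepsilon\le1/2$ all but a fraction $\alpha+8\varepsilon$ of the clean population has cost at most $(160\,\sigma_{\max}\varepsilon/\alpha)^2$. The trace of $\Sigma$ and the position of $o$ play no role. Corollary 1 applies with $q=\operatorname{rank}\Sigma$ when this rank is at least two.

**One collapsed coordinate.** Let $\mu=\mathcal N(0,I_d)$ and $Q=\delta_0\otimes\mathcal N(0,I_{d-1})$. These laws are mutually singular, so a perfect detector exists. The optimal plan moves only the first coordinate, monotonically. Let $\Phi$ be the standard normal distribution function. Then $c_\varepsilon/\varepsilon^2$ tends to $\pi/6$ at artifacts and to $(\Phi(-|z_1|)/\Phi'(z_1))^2$ at a clean point $z$. For a standard normal $Z$, the population AUROC tends to
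$$\mathbb P\big(\Phi(-|Z|)/\Phi'(Z)<\sqrt{\pi/6}\big)\approx0.41,$$
which is worse than chance.

**Equal dimension, opposite outcomes.** In the plane, let $Q$ be normalised length on a segment, or on the four-corner Cantor set. Both satisfy $Q(B(y,r))\asymp r$ on their supports for small $r$. By Corollary 2(b), the first is masked and the second is exposed, almost everywhere.

## 6 Discussion

In the language of [1], a transport metric consists of a cost and a coupling. Corollary 2(c) shows that a smooth invertible adapter of the cost cannot remove the blind spots of the coupling. This covers residual maps $z\mapsto z+h(z)$ with $h$ smooth and $\operatorname{Lip}h<1$. Such a map can change the scores at a given contamination rate, but it cannot turn masked artifacts into exposed ones.

## 7 Limitations and future work

Theorems 2 and 3 concern exact transport between populations, and their constants depend on the dimension. Exposure is a statement along a sequence of rates, which may depend on the artifact. Convergence of the AUROC to one is proved under the hypothesis of Corollary 1. A masked artifact may still outscore most clean samples by a bounded factor.

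The sampling term $w_n$ decays slowly in high dimension. For Sinkhorn plans we treat the median partner cost, whereas [1] uses the mean. An entropic version of Theorem 3 remains open.

## 8 Conclusion

Under contamination at rate $\varepsilon$, clean samples pay a cost of order $\varepsilon^2$. Artifacts escape this scale exactly when they belong to the part of the contamination carried by removable sets. Codimension one is the threshold, and on sets of finite $\mathcal H^{d-1}$ measure rectifiability decides the outcome.

## Appendix A: Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

*Clipping.* By Kantorovich duality [21], there are $\varphi\in L^1(P)$ and $\psi\in L^1(P')$, with values in $[-\infty,\infty)$ and $(-\infty,\infty]$, such that
$$s(x,y):=|x-y|^2-\varphi(x)+\psi(y)\ge0\ \text{ everywhere},\qquad\int s\,d\pi\le\tau.$$
Choose real $a,b$ with
$$P'(\psi<a)\le\tfrac\alpha2\le P'(\psi\le a),\qquad P(\varphi>b)\le\tfrac\alpha2\le P(\varphi\ge b).$$
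Put $G=\{\varphi(x)\le b,\ \psi(y)\ge a\}$, so that $\pi(G)\ge1-\alpha$. If $b\le a$, then $|x-y|^2\le s$ on $G$ and (2) follows.

Assume $\ell=b-a>0$, and let $\bar\varphi,\bar\psi$ be the potentials clipped to $[a,b]$. Considering the cases $\varphi(x)\ge\psi(y)$ and $\varphi(x)<\psi(y)$ separately gives
$$\mathbf 1_G\,|x-y|^2-s(x,y)\le\bar\varphi(x)-\bar\psi(y)\le|x-y|^2.\tag{6}$$

*An energy bound.* Define
$$g_+(z)=\inf_y\big[\bar\psi(y)+3|y-z|^2\big],\qquad g_-(z)=\sup_x\big[\bar\varphi(x)-3|x-z|^2\big].$$
These are Lipschitz functions with values in $[a,b]$, and $g_+-3|\cdot|^2$ is concave. Since $|x-y|^2\le3(|x-z|^2+|h|^2+|z+h-y|^2)$, inequality (6) gives, for every supergradient $\xi$ of $g_+$ at $z$,
$$g_-(z)\le g_+(z+h)+3|h|^2\le g_+(z)+\xi\cdot h+6|h|^2.$$
Minimise over $h$. The slope $|\nabla g_+|$ is the largest norm of a supergradient, so $g_+-g_-\ge|\nabla g_+|^2/24$.

Let $\gamma,\gamma'$ attain $W_{2,\varepsilon}(P,\mu)$ and $W_{2,\varepsilon}(P',\mu)$, with costs $\eta_1^2,\eta_2^2$. The unmatched mass on each side is $\varepsilon$, so
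$$\int\bar\varphi\,dP-\int g_-\,d\mu\le3\eta_1^2+\varepsilon\ell,\qquad\int g_+\,d\mu-\int\bar\psi\,dP'\le3\eta_2^2+\varepsilon\ell.$$
Adding these and using (6),
$$\int_G|x-y|^2d\pi+\frac1{24}\int|\nabla g_+|^2d\mu\le\mathcal E:=3\eta^2+\tau+2\varepsilon\ell.\tag{7}$$
By (1), $\operatorname{Var}_\mu g_+\le24\lambda\mathcal E$.

*Bounding $\ell$.* The restriction of $\gamma$ to $\{\varphi(x)\ge b\}$ has mass at least $\alpha/2-\varepsilon\ge\alpha/4$. On it, $g_+(z)\ge g_-(z)\ge b-3|x-z|^2$. Averaging and applying Cauchy–Schwarz,
$$b-\int g_+\,d\mu\le\frac{12\eta_1^2}{\alpha}+2\sqrt{24\lambda\mathcal E/\alpha}.$$
Restricting $\gamma'$ to $\{\psi(y)\le a\}$ gives the same bound for $\int g_+d\mu-a$, with $\eta_2$ in place of $\eta_1$. Since $\varepsilon\le\alpha/4$,
$$2\varepsilon\ell\le6\eta^2+8\varepsilon\sqrt{24\lambda\mathcal E/\alpha}\le6\eta^2+\frac{\mathcal E}2+\frac{768\lambda\varepsilon^2}{\alpha}.$$
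Hence $\mathcal E\le18\eta^2+2\tau+1536\lambda\varepsilon^2/\alpha$, and (7) proves (2).

For (3), apply Markov's inequality on $G$ with $\alpha=4\varepsilon+40\varepsilon\sqrt\lambda/t$. If this $\alpha$ is at least one, (3) is trivial. ∎

*Proof of Corollary 1.* An optimal matching has $\tau=0$. Its relative entropy with respect to the product of the uniform weights is $\log n$, so the Sinkhorn plan has $\tau\le\varepsilon_{\rm reg}\log n$. In both cases the score is a median partner cost.

An artifact with score at most $t^2$ receives at least half its mass from $E^t$. The fraction of such artifacts is therefore at most $2P_n(E^t)/\varepsilon$. The fraction of clean points with score above $t^2$ is at most $4\pi\{|x-y|>t\}$. The sum of these two fractions bounds $1-\mathrm{AUROC}$.

Let $P_n'$ be the empirical test measure before replacement. Theorem 1 applies with $\eta^2=W_2^2(P_n,\mu)+W_2^2(P_n',\mu)$, and taking expectations gives (4). For the limit, take $t=\theta\varepsilon^{1/q}$ with $\theta\to0$ slowly enough. ∎

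### A.2 Estimates at a fixed scale

Assume (A). Put $v(y)=\nabla u(y)-y$, defined almost everywhere on $\Omega$. By convexity, $\omega=\operatorname{div}v$ is a signed Radon measure on $\Omega$. The plan splits as
$$\pi=(1-\varepsilon)\,(y+v(y),y)_\#\mu+\varepsilon\,\pi_y(dx)Q(dy),\tag{8}$$
and $c_\varepsilon=|v|^2$ holds $\mu$-almost everywhere. Theorem 1 with $\eta=\tau=0$ gives, for $\varepsilon\le1/2$,
$$\mu\{|v|\ge s\}\le8\varepsilon+160\,\varepsilon\sqrt\lambda/s.\tag{9}$$

Write $B_t$ for the closed ball of radius $t$ about the origin, which we place where convenient. Set $\beta=1/(d+1)$. Fix a smooth $\zeta$ with $\mathbf 1_{B_1}\le\zeta\le\mathbf 1_{B_2}$, and let $\zeta_t=\zeta(\cdot/t)$.

**Lemma 1.** *There is $\kappa_0(d)>0$ with the following property. Let $B_{5t}\subset\Omega$, $V\in\mathbb R^d$ and $\kappa\le\kappa_0$, and suppose that*
$$s\,\big|\{z\in B_{5t}:|v(z)-V|\ge s\}\big|\le\kappa t^{d+1}\qquad(0<s\le t).$$
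*If $x\in\partial u(y)$ and either $|y|\le3t$ or $|x-V|\le2t$, then $|y|\le3t$ and $|x-y-V|\le C_d\kappa^\beta t\le t/2$.*

*Proof.* First let $|y|\le3t$ and $h=x-y-V\ne0$. Put $s=\min(|h|/4,t)$. For almost every $z$ in the ball $B(y+sh/|h|,s/4)\subset B_{5t}$, monotonicity gives $(z+v(z)-x)\cdot(z-y)\ge0$. Hence
$$|v(z)-V|\ge h\cdot\frac{z-y}{|z-y|}-|z-y|\ge\tfrac35|h|-\tfrac54s\ge s.$$
The hypothesis yields $s^{d+1}\le C\kappa t^{d+1}$. For small $\kappa_0$ this forces $s=|h|/4$ and gives the bound.

Now let $|y|>3t$. Put $e=y/|y|$ and take $x'\in\partial u(3te)$. Monotonicity and the first case give $(x-V)\cdot e\ge(x'-V)\cdot e\ge5t/2$. So $|x-V|>2t$. ∎

**Lemma 2.** *Fix $1<p<d/(d-1)$ and a compact $F\subset\Omega$. There are $C,c>0$ such that, for all small $\varepsilon$:*

*(a) $\omega\ge-C(\varepsilon+|v|)\,dy$ on $F$;*

*(b) $\|v\|_{L^p(F)}+|\omega|(F)\le C\varepsilon$;*

*(c) $\mu\{|v|\ge c\varepsilon\}\ge c$.*

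*Proof.* By a covering argument, it suffices to prove (a) and (b) on $B_{t/4}$ for a fixed ball $B_{5t}\subset\Omega$. By (9), Lemma 1 applies with $V=0$ and $\kappa=C\varepsilon$. Thus every pair $x\in\partial u(y)$ with $|y|\le3t$ or $|x|\le2t$ satisfies $|y|\le3t$ and $|x-y|\le C\varepsilon^\beta$. Together with (9), this gives
$$\sup_{s>0}s\,|B_{3t}\cap\{|v|\ge s\}|\le C\varepsilon,\qquad\int_{B_{3t}}|v|^2\le C\varepsilon^{1+\beta}.\tag{10}$$

*Positivity.* By Alexandrov's theorem, $\partial u$ is differentiable almost everywhere [21]. Apply $\nu(B)\le\mu(\partial u(B))$ to balls shrinking to such a point $y\in B_{3t}$. This gives
$$(1-\varepsilon)f(y)\le f(y+v(y))\det D^2u(y).$$
The singular part of $D^2u$ is nonnegative, and $\log\det A\le\operatorname{tr}A-d$ for positive definite $A$. Therefore
$$\omega\ge\big[\log(1-\varepsilon)+\log f(y)-\log f(y+v)\big]\,dy\quad\text{on }B_{3t}.$$
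This proves (a). Since $f\in C^2$, it also shows that $m:=\operatorname{div}(fv)=f\omega+\nabla f\cdot v$ satisfies $m\ge-C(\varepsilon+|v|^2)\,dy$ on $B_{3t}$.

*The weak equation.* Fix $\chi\in C^2$ supported in $B_{2t}$. Expand $\int(\chi(x)-\chi(y))\,d\pi=\varepsilon\int\chi\,d(\mu-Q)$ using (8) and (10). The contaminated part and the Taylor remainder are both $O(\varepsilon^{1+\beta})$, so
$$\int\chi\,dm=-\int f\,\nabla\chi\cdot v=\varepsilon\int\chi\,d(Q-\mu)+O(\varepsilon^{1+\beta}).\tag{11}$$
Hence $|m|(B_t)\le\int\zeta_t\,dm+2m^-(B_{2t})\le C\varepsilon$.

*From weak $L^1$ to $L^p$.* Let $B$ be a ball of radius $s$ with $2B\subset B_t$. Since $v$ is a gradient, $v-k*(\mathbf 1_{2B}\omega)$ is harmonic inside $2B$. As $k\in L^p_{\rm loc}$, the mean value property gives
$$|B|^{1-1/p}\|v\|_{L^p(B)}\le C\Big(s|\omega|(2B)+\int_{2B}|v|\Big)\le C\Big(\varepsilon+\int_{2B}|v|\Big).\tag{12}$$
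Let $N=\sup\{\int_B|v|:2B\subset B_t\}$, which is finite. The weak bound in (10) gives $(|B|^{-1}\int_B|v|^{1/2})^2\le C\varepsilon/|B|$. Interpolating between this and (12) by Hölder's inequality, we obtain $\theta=\theta(p)\in(0,1)$ with
$$\int_B|v|\le C\varepsilon^\theta(\varepsilon+N)^{1-\theta}\quad\text{whenever }4B\subset B_t.$$
Every ball in the definition of $N$ is covered by $C_d$ balls of this kind. So $N\le C\varepsilon^\theta(\varepsilon+N)^{1-\theta}$, and hence $N\le C\varepsilon$. Now (12) and $f\omega=m-\nabla f\cdot v$ give (b).

*Lower bound.* Since $Q\ne\mu$, a partition of unity provides a ball and a $\chi$ as above with $\int\chi\,d(Q-\mu)\ne0$. By (11), $\int_{\operatorname{supp}\chi}|v|\ge c'\varepsilon$. Part (b) on $\operatorname{supp}\chi$ and Hölder's inequality give (c). ∎

### A.3 Proof of Theorem 2

Place the given point at the origin. Since $\Theta Q(0)<\infty$ and $Q$ is finite,
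$$Q(B_t)\le Ct^{d-1}\quad\text{for all }t>0.\tag{13}$$
Fix $R\le1$ with $B_R\subset\Omega$. By Lemma 2(b), $|\omega|(B_R)\le C\varepsilon$. Moreover
$$v=k*(\mathbf 1_{B_R}\omega)+H\quad\text{inside }B_R,\tag{14}$$
where $H$ is harmonic with $L^1$ norm $O(\varepsilon)$. Thus $|H|\le C\varepsilon$ on $B_{R/2}$.

We will choose a large $L\ge1$ and a small $t_*\le R/40$, both independent of $\varepsilon$. Until they are chosen, constants $C$ do not depend on them. Call $K\in[\varepsilon,\varepsilon^\beta]$ *admissible* if
$$|\omega|(B_t)\le Kt^{d-1}\quad\text{for all }t\in[LK,R].$$
For small $\varepsilon$, the value $K=\varepsilon^\beta$ is admissible, because $K(LK)^{d-1}\ge\varepsilon^{d/(d+1)}\gg\varepsilon$. In Steps 1 and 2, $K$ is admissible and $LK\le t\le t_*$.

*Step 1: the displacement is nearly constant at scale $t$.* Put
$$V_t=\int_{B_R}(1-\zeta_{10t}(z))\,k(-z)\,\omega(dz).$$
Summing over dyadic annuli gives $|V_t|\le CK\log(R/t)$. This tends to zero with $\varepsilon$, uniformly in $K$ and $t$.

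Split the convolution in (14) using $\zeta_{10t}$. The near part has $L^1(B_{5t})$ norm at most $Ct|\omega|(B_{20t})\le CKt^d$. The far part equals $V_t$ at the origin and has gradient at most $CK/t$ on $B_{5t}$. Since $K\ge\varepsilon$,
$$\int_{B_{5t}}|v-V_t|\le CKt^d.\tag{15}$$
For $L$ large, Lemma 1 applies with $\kappa=CK/t$. Write $h=x-y-V_t$. Every pair $x\in\partial u(y)$ with $|y|\le3t$ or $|x-V_t|\le2t$ then satisfies
$$|y|\le3t,\qquad|h|\le C(K/t)^\beta t\le t/2.\tag{16}$$
In particular $x\in B_R$. From (8), (13), (15), (16) and $t\ge K\ge\varepsilon$, we also get
$$\int_{|y|\le3t}|h|\,d\pi\le CKt^d,\qquad\nu(B_{3t})\le Ct^d.\tag{17}$$

*Step 2: comparison of $\omega$ with $Q$.* Let $\chi$ be supported in $B_{2t}$, with $|\chi|+t|\nabla\chi|+t^2|D^2\chi|\le C_d$. The marginal constraints give
$$\int\left[\frac{\chi(x-V_t)}{f(x)}-\frac{\chi(y)}{f(y)}\right]d\pi=\varepsilon\int\chi\,dy-\varepsilon\int\frac\chi f\,dQ.\tag{18}$$
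By (16), the integrand vanishes unless $|y|\le3t$. There it equals
$$\frac{\nabla\chi(y)\cdot h}{f(y)}+O\!\left(\frac{|h|^2}{t^2}\right)+O(|V_t|+|h|).$$
We integrate these terms using (8), (16) and (17).

- On the clean part of the plan, the first term gives exactly $(1-\varepsilon)\int\nabla\chi\cdot(v-V_t)\,dy=-(1-\varepsilon)\int\chi\,d\omega$.
- On the contaminated part, it gives $O(\varepsilon t^{d-1}(K/t)^\beta)$.
- The second term gives $O(Kt^{d-1}(K/t)^\beta)$.
- The third gives $O(Kt^d\log(R/t))$.

By (13), the right side of (18) is $-\varepsilon f(0)^{-1}\int\chi\,dQ+O(\varepsilon t^d)$. Therefore
$$\left|(1-\varepsilon)\int\chi\,d\omega-\frac\varepsilon{f(0)}\int\chi\,dQ\right|\le CKt^{d-1}\Big[(K/t)^\beta+t\log(R/t)\Big].\tag{19}$$

*Step 3: self-improvement.* Lemma 2(a) and (15) give $\omega^-(B_{2t})\le CKt^d\log(R/t)$. Also $|\omega|(B_t)\le\int\zeta_t\,d\omega+2\omega^-(B_{2t})$. By (13) and (19),
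$$|\omega|(B_t)\le Ct^{d-1}\Big[\varepsilon+K\big(L^{-\beta}+t_*\log(R/t_*)\big)\Big]$$
for $t\in[LK,t_*]$. After multiplying $C$ by $2^{d-1}$, this holds for $t\in[LK/2,t_*]$ as well.

Now fix $L$ and $t_*$ so that $C(L^{-\beta}+t_*\log(R/t_*))\le1/4$. For $t\in[t_*,R]$ we have $|\omega|(B_t)\le C\varepsilon t_*^{1-d}\,t^{d-1}$. Hence there is $C_1\ge2$, independent of $\varepsilon$, such that $K/2$ is admissible whenever $K\ge C_1\varepsilon$ is admissible. Halving repeatedly from $\varepsilon^\beta$, we reach an admissible $K\in[\varepsilon,C_1\varepsilon]$.

*Step 4: summation over scales.* With this $K$, put $r=LK$ and $t_j=10\cdot2^jr$. Let $J$ be the largest index with $t_J\le t_*$. Decompose
$$1-\zeta_{10r}=\sum_{j=1}^J(\zeta_{t_j}-\zeta_{t_{j-1}})+(1-\zeta_{t_J}).$$
Each component of $t_j^{d-1}(\zeta_{t_j}-\zeta_{t_{j-1}})(z)\,k(-z)$ is a valid test function in (19) at scale $t_j$. After division by $t_j^{d-1}$, the errors sum to at most
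$$CK\sum_{j=1}^J\Big[(K/t_j)^\beta+t_j\log(R/t_j)\Big]=O(\varepsilon).$$
The remaining function $(1-\zeta_{t_J})k$ is bounded uniformly in $\varepsilon$. Its integrals against $\mathbf 1_{B_R}\omega$ and $\varepsilon Q$ are therefore $O(\varepsilon)$. We conclude that
$$(1-\varepsilon)V_r=\frac\varepsilon{f(0)}\int(1-\zeta_{10r}(z))\,k(-z)\,Q(dz)+O(\varepsilon).$$
Since $r\asymp\varepsilon$, (13) shows that this integral differs from $\mathcal R_\varepsilon Q(0)$ by $O(1)$. Also $\varepsilon V_r=O(\varepsilon)$. Finally, (16) at $t=r$ gives $|x-V_r|\le r/2$ for every $x\in\partial u(0)$. This proves (5). ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Call a compactly supported finite positive measure $\sigma$ *good* if $\sigma(B(z,r))\le Cr^{d-1}$ for all $z,r$, and the operators $g\mapsto\mathcal R_r(g\sigma)$ are bounded on $L^2(\sigma)$ uniformly in $r$. We use the following known results.

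- **(F1)** [14, 15] A compact set is non-removable if and only if it carries a nonzero good measure. This holds if and only if it carries a nonzero positive measure $\sigma$ with $k*\sigma\in L^\infty(\mathbb R^d)$. Every such $\sigma$ is good, by the $T1$ theorem [15, 16]. In the plane, removability is equivalent to zero analytic capacity.
- **(F2)** (Nazarov–Treil–Volberg [15], in the form stated in [17].) Let $\sigma$ be a compactly supported finite positive measure, and let $G\subset M_\sigma$ be Borel with $\sigma(G)>0$. Then $\sigma|_{G_0}$ is nonzero and good for some Borel $G_0\subset G$.
- **(F3)** [16] If $\sigma$ is good and $Q$ is any finite measure, then $\sup_r|\mathcal R_rQ|<\infty$ holds $\sigma$-almost everywhere.
- **(F4)** Compact $\mathcal H^{d-1}$-null sets are removable, and compact sets of Hausdorff dimension greater than $d-1$ are not [13]. A compact set of finite $\mathcal H^{d-1}$ measure is removable if and only if it is purely $(d-1)$-unrectifiable ([18]; the planar case is due to David and Mattila).
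- **(F5)** [14, 19] Bi-Lipschitz maps of $\mathbb R^d$ preserve removability.

For good $\sigma$, the ratio $Q(B(y,r))/\sigma(B(y,r))$ has a finite limit $\sigma$-almost everywhere. Thus $\Theta Q<\infty$ holds $\sigma$-almost everywhere, and (F3) gives
$$\sigma(\mathbb R^d\setminus M_Q)=0\quad\text{for every good }\sigma.\tag{20}$$

*Proof of Theorem 3(i).* If $c_\varepsilon(y)=O(\varepsilon^2)$, then $y$ is masked by Lemma 2(c). Otherwise $c_\varepsilon(y)/\varepsilon^2\to\infty$ along some sequence. Along it, (9) gives $\mu\{z:\Lambda c_\varepsilon(z)\ge c_\varepsilon(y)\}\to0$ for every $\Lambda$.

*Proof of (ii).* By Theorem 2 and (i), a point of $\Omega$ with $\Theta Q(y)<\infty$ is masked exactly when it lies in $M_Q$. It remains to show that $\Theta Q<\infty$ at $Q$-almost every masked point.

Every masked point lies in one of the Borel sets
$$A_N=\{y\in\Omega:\ c_\varepsilon(y)\le N^2\varepsilon^2\text{ for all }\varepsilon=2^{-j},\ j\ge N\}.$$
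For $y\in A_N$ and these $\varepsilon$, at least half of $\pi_y$ lies within $2N\varepsilon$ of $y$. So for every $z\in\Omega$ and all small dyadic $\varepsilon$,
$$\tfrac\varepsilon2\,Q\big(A_N\cap B(z,\varepsilon)\big)\le\mu\big(B(z,(2N+1)\varepsilon)\big)\le C_{z,N}\,\varepsilon^d.$$
Thus $Q|_{A_N}$ has finite upper density throughout $\Omega$. By the Lebesgue–Besicovitch density theorem, $\Theta Q<\infty$ at $Q$-almost every point of $A_N$.

*Proof of (iii).* Suppose $E$ is compact and $Q(E\cap M_Q)>0$. Let $\sigma$ be the restriction of $Q$ to a ball containing $E$ in its interior. Then $E\cap M_Q\subset M_\sigma$. By (F2), $E$ carries a nonzero good measure, so it is not removable by (F1). This proves the claim about the masked part.

For the exposed part we use Rainwater's minimax argument [20]. Fix a closed ball $D$, and put $Q'=Q|_{D\setminus M_Q}$. Let $\mathcal M$ be the set of positive measures $\sigma$ on $D$ with $\sigma(D)\le1$ and $\|k*\sigma\|_\infty\le1$. This set is convex and weak-* compact. By (F1) and (20), each of its members is singular to $Q'$. The minimax theorem gives
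$$\inf_{g\in C(D;[0,1])}\ \sup_{\sigma\in\mathcal M}\Big[\int g\,d\sigma+\int(1-g)\,dQ'\Big]=\sup_{\sigma\in\mathcal M}\ \inf_g\Big[\int g\,d\sigma+\int(1-g)\,dQ'\Big]=0.$$
Choose $g_j$ for which the supremum is at most $2^{-j}$, and set $E_N=\bigcap_{j\ge N}\{g_j\ge1/2\}$. Each $E_N$ is compact and null for every $\sigma\in\mathcal M$, so it is removable by (F1). Moreover $Q'(D\setminus E_N)\le\sum_{j\ge N}2^{1-j}\to0$. Exhausting $\mathbb R^d$ by balls $D$ proves the claim.

For uniqueness, take two decompositions with the stated properties. Let $S$ be the union of the countably many removable sets that carry their exposed parts. Both exposed parts equal $Q|_S$. ∎

*Proof of Corollary 2.* (a) If $E$ is removable, apply Theorem 3(iii). If it is not, (F1) provides a good probability measure $Q$ on $E$. It is masked almost everywhere, by (20) and Theorem 3(ii). The planar statement is part of (F1).

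(b) Combine Theorem 3(iii), (F4) and inner regularity. In the last case, the purely unrectifiable part of $E$ is exhausted by removable compact sets, so it is exposed. A removable set meets the rectifiable part in an $\mathcal H^{d-1}$-null set, since it would otherwise contain a non-removable compact subset. The rectifiable part is therefore masked.

(c) The description in Theorem 3(iii) does not involve $\mu$. Using the cost $|g(x)-g(y)|^2$ amounts to replacing $(\mu,Q)$ by $(g_\#\mu,g_\#Q)$. This pair satisfies (A), with Poincaré constant at most $\lambda\operatorname{Lip}(g)^2$. The claim follows from (F5) and the uniqueness in Theorem 3(iii). ∎
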